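\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ox}{\otimes}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Double-Logarithmic Bounds on the Passive Environment-Assisted\\
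Quantum Capacity of Fluctuating Gaussian Unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A passive helper, who prepares the environment input of a Gaussian unitary, can make the quantum capacity infinite by tuning her state to the interaction. We ask how much of this remains when the unitary is redrawn independently in each use and revealed only to the receiver. We assume that its law is compactly supported on nondegenerate unitaries and satisfies a bounded-density condition. The fluctuations may be arbitrarily small.

We prove that the quantum capacity is then at most $\ln\ln P+O(1)$, where $P$ is the smaller of the energies of sender and helper. This holds for all helper states, even if the other energy is unlimited. The proof rests on a projection inequality for the von Neumann entropy with quantum memory.

The bound is sharp. For laws concentrated near a nondegenerate multimode unitary whose transmissivity is not a scalar, the capacity equals $\ln\ln P+O(1)$, and a product Gaussian helper attains this.

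Finally, we classify all laws under consideration for Gaussian helpers that may be entangled across uses. The capacity is $\Theta(\ln\ln P)$ unless the law has an explicit scaling symmetry, in which case it is bounded. For a beam splitter or amplifier with random parameter $q$ and independent random phase, the symmetry says that $\ln|q/(1-q)|$ is distributed symmetrically about some point.
\end{abstract}

\section{Introduction}

The noise of a quantum channel arises from a unitary interaction with an environment, and it depends on the state in which that environment starts. Karumanchi \emph{et al.} \cite{KSWY} let a helper choose this state. Oskouei, Mancini and Winter \cite{OMW} developed the model for Bosonic systems with energy constraints. For the beam splitter or amplifier $U^{(q)}$, with a separable Gaussian helper and unlimited energy, they obtained the quantum capacity $\max\{0,\ln|q/(1-q)|\}$. For general helpers their formula is multi-letter.

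Other helper states turned out to do much better. Fock states give positive capacity at arbitrarily small transmissivity \cite{LPGH}. Ideal grid states give infinite capacity at irrational transmissivity \cite{WJ}, and long squeezed combs give arbitrarily large rates at generic transmissivity \cite{VLWJ}. Gaussian entanglement between the environment input and a second mode can also cancel the noise \cite{SZ}. The upper bounds of \cite{LLKJ} grow logarithmically with the energy. However, the schemes with unbounded rates are all matched to the exact parameters of the interaction.

Here we determine how far the finite Gaussian value can be exceeded when these parameters fluctuate from use to use. Under the assumptions of Definition~\ref{def:diffuse}, no helper achieves more than $\ln\ln P+O(1)$, with $P$ the smaller of the two energies. Near any nondegenerate unitary with non-scalar transmissivity this is the capacity, and the separable Gaussian helpers of \cite{OMW} are optimal up to a constant. For two-mode unitaries such helpers have bounded capacity. Unless the law has a scaling symmetry, however, entangling a fixed number of uses by a Gaussian state gives the optimal order $\ln\ln P$.

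The closest earlier work is classical. Davoodi and Jafar \cite{DJ} showed by their aligned image sets argument that, under finite-precision channel knowledge, two receivers' entropies differ by at most a double-logarithmic term per use. Chan and Jafar \cite{CJ} applied this to structured codes for secrecy. The underlying averaging idea goes back to the projection theorems of Marstrand and Kaufman \cite{Mar,Kau}. Counting codewords with equal images is not available for entangled inputs and outputs, and we replace it by an operator inequality. Our constellations adapt the binary-digit form of the Perron tree construction of Besicovitch sets, as in Keich \cite{Keich}.

Entropy inequalities for fixed linear functions of quadratures were proved in \cite{DPT}, and fading Bosonic channels without a helper are studied in \cite{Cat,CA}. The double logarithm of Lapidoth and Moser \cite{LM} has a different origin, since there the receiver does not know the channel.

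\medskip
Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} proves the projection inequality and the upper bounds. Section~\ref{sec:lower} gives the codes, the matching lower bounds and the classification. Section~\ref{sec:concl} lists what remains open. Two lemmas are proved in the appendices.

\section{System model and notation}
\label{sec:model}

Alice's input $A$, the helper's input $E$, Bob's output $B$ and the discarded output $F$ have $N$ modes each, and we put $d=2N$. Energy means mean photon number. We write $S$ for the von Neumann entropy and $H$ for the Shannon entropy, both in nats. The constants $c,C>0$ and those implied by $O(\cdot)$ may depend on $N$, on the law $\mu$ below and on fixed auxiliary choices. They never depend on the energies or on the block length of a code.

\subsection{Gaussian states}

The quadratures obey $[\hat r_j,\hat r_k]=i\Sigma_{jk}$, and the vacuum has covariance matrix (CM) $\bI/2$. The unitary $D_z$ displaces $\hat r$ by $z$. For a subspace $L$ of phase space, $L^\perp$ is its \emph{symplectic} complement, and $L$ is Lagrangian if $L=L^\perp$. We use three known facts, the first two from \cite{Hbook} and the third from \cite{Hgain}.

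\begin{itemize}
\item[(F1)] An $m$-mode Gaussian state with CM $\bV$ has entropy $\frac12\ln\det\bV+O(m)$. No state with the same CM has larger entropy.
\item[(F2)] If $D_z$ acts on an $m$-mode system $Y$, then $\int D_z\omega_{XY}D_z^\dagger\,dz=(2\pi)^m\,\omega_X\ox\mathbf{1}_Y$.
\item[(F3)] A Gaussian channel $\bV\mapsto\bX\bV\bX^\top+\boldsymbol{Y}$ with invertible $\bX$ has output entropy at least $S(\rho)+\ln|\det\bX|$ on every input $\rho$ of finite entropy.
\end{itemize}

\subsection{Fluctuating Gaussian unitaries}

A Gaussian unitary $AE\to BF$ is described by a matrix $\bS\in Sp(4N,\RR)$ with four $d\times d$ blocks. We call it \emph{nondegenerate} if all four are invertible. Then
\begin{equation}
 \hat r_X=\bS_{XA}\hat r_A+\bS_{XE}\hat r_E=\bS_{XA}(\hat r_A+\bT_X\hat r_E),
 \qquad \bT_X:=\bS_{XA}^{-1}\bS_{XE},\quad X\in\{B,F\}.
\end{equation}
Since $\hat r_B$ commutes with $\hat r_F$, we have $\bT_B\bSig\bT_F^\top=-\bSig$, or equivalently $\bT_F^\top\bSig\bT_B=-\bSig$. In particular,
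\begin{equation}\label{eq:dual}
 \bT_F\Lambda=(\bT_B\Lambda)^\perp\quad\text{for every Lagrangian }\Lambda .
\end{equation}
For $N=1$ the same relation gives $\bT_F=-\bT_B/\det\bT_B$.

\begin{definition}\label{def:diffuse}
A probability measure $\mu$ on $Sp(4N,\RR)$ is \emph{diffuse} if
\begin{itemize}
\item[(i)] its support is compact and consists of nondegenerate matrices;
\item[(ii)] the random vectors $\bT_By$ and $\bT_Fy$ have densities on $\RR^d$ that are bounded uniformly over unit vectors $y$.
\end{itemize}
It is \emph{scale-symmetric} if $\bT_F$ has the same law as $\lambda\bT_B$ for some constant $\lambda\in\RR\setminus\{0\}$.
\end{definition}

Given (i), condition (ii) holds if $\mu$ has a bounded density with respect to the Haar measure of $Sp(4N,\RR)$ or of its passive subgroup $U(2N)$, because $\bS\mapsto\bT_Xy$ is a submersion on both groups.

For $\bT$ any of $\bT_B^{\pm1},\bT_F^{\pm1}$, all $y,w\in\RR^d$ and all $\delta>0$, diffuseness implies
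\begin{equation}\label{eq:ball}
 \Pr\bigl[\,|\bT y-w|\le\delta\,\bigr]\le C\left(\frac{\delta}{\delta+|y|+|w|}\right)^{d}.
\end{equation}
Indeed, for $\bT_X$ the probability is at most $\min\{1,C(\delta/|y|)^d\}$, and it vanishes unless $|w|\le C|y|+\delta$. For the inverse, $|\bT_X^{-1}y-w|\le\delta$ implies $|\bT_Xw-y|\le C\delta$.

\subsection{Codes and capacities}

In $n$ uses, independent matrices $\bS_1,\dots,\bS_n$ with law $\mu$ act on $A_1E_1,\dots,A_nE_n$. We keep the symbols $\bS_{XA}$ and $\bT_X$ for the resulting block-diagonal matrices. They again satisfy \eqref{eq:dual}.

\begin{definition}
A code of block length $n$ consists of an encoding of a $K$-dimensional system into $A^n$, a helper state $\eta$ on $E^n$, and a decoding of $B^n$. Only the decoding may depend on $\bS_1,\dots,\bS_n$. The rate is $\frac1n\ln K$, and the fidelity is the entanglement fidelity averaged over the $\bS_i$. The encoded maximally mixed state must have energy at most $nP_A$, and $\eta$ at most $nP_E$.

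The capacity $Q_H(\mu;P_A,P_E)$ is the supremum of the rates achievable with fidelity tending to one. We write $Q_{GH}$ if $\eta$ must be Gaussian, and $Q_{GH\ox}$ if it must in addition be a mixture of products $\eta_1\ox\cdots\ox\eta_n$ of Gaussian states.
\end{definition}

Thus $Q_{GH\ox}\le Q_{GH}\le Q_H$, and a point mass $\mu$ gives the model of \cite{OMW}. Throughout, $P:=\min\{P_A,P_E\}$ is finite, while the other constraint may be infinite. We may still assume that each code has finite energies, since truncating an unconstrained input in the Fock basis changes the fidelity arbitrarily little. For a finite-energy state $\omega$ on $A^nE^n$, put
\begin{equation}
 J(\omega):=\EE\bigl[S(B^n)-S(F^n)\bigr].
\end{equation}

\begin{lemma}\label{lem:coding}
Let $\mu$ have compact support.
\begin{itemize}
\item[(a)] For a code of fidelity $1-\epsilon$, there are decompositions $\sum_ip_i\rho_i$ of Alice's average input and $\sum_jp'_j\eta_j$ of the helper state, with $\eta_j$ pure, such that
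\[
 (1-2\epsilon)\ln K-\ln2\le\sum_{i,j}p_ip'_j\,J(\rho_i\ox\eta_j).
\]
\item[(b)] Let $\rho$ on $A^k$ have finite rank and energy less than $kP_A$, and let $\eta$ on $E^k$ be pure with finite energy at most $kP_E$. Then the rate $J(\rho\ox\eta)/k$ is achievable, with the helper preparing $\eta$ in each block of $k$ uses.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $R$ be the reference system and fix the $\bS_i$. If the fidelity is then $1-\epsilon'$, twirling the decoded state to an isotropic one and using data processing gives $I(R\rangle B^n)\ge(1-2\epsilon')\ln K-\ln2$. Average over the $\bS_i$, and apply convexity of $I(R\rangle B^n)$ to the spectral decompositions on $RA^n$ and $E^n$. For pure components, $I(R\rangle B^n)=S(B^n)-S(F^n)$.

(b) Alice restricts her input to the support of $\rho$, so that a purifying system $R$ is finite-dimensional. Bob records in which cell of a fine finite partition $(\bS_1,\dots,\bS_k)$ lies, and truncates $B^k$ at a high photon number. This defines a finite-dimensional memoryless channel. The state of $RB^k$ is trace-norm continuous in the $\bS_i$, which range over a compact set. By uniform continuity of $S(R|B^k)$ \cite{AFW}, the coherent information of $\rho$ tends to $J(\rho\ox\eta)$ as both approximations are refined. The coherent information of an input that satisfies the energy constraint is an achievable rate \cite{WQ}.
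\end{proof}

\section{Upper bounds on the quantum capacity}
\label{sec:upper}

\subsection{A projection inequality with quantum memory}

The main tool says that a randomly chosen output subsystem has almost as much entropy as any fixed one. The inputs $A$ and $E$ need not be independent here.

\begin{theorem}\label{thm:proj}
Let $\mu$ be diffuse. Let $\omega$ be a finite-energy state on $AEM$, where $M$ is any finite collection of further modes, and suppose that $A$ or $E$ has energy at most $P$. Then for every $\bS_0$ in the support of $\mu$,
\begin{equation}
 S(BM)_{\bS_0}\le\EE_{\bS}\,S(FM)_{\bS}+\ln\ln(P+3)+C,
\end{equation}
where the subscript indicates the unitary applied, and $C$ depends only on $\mu$.
\end{theorem}

\begin{proof}
We treat the case that $A$ is constrained. The other case follows by exchanging $A$ with $E$ and replacing each $\bT_X$ by its inverse, for which \eqref{eq:ball} also holds.

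Put $s=\sqrt{P+3}$. Fix a smooth even real function $\phi$, supported in the unit ball of $\RR^d$, with $\int\phi^2=1$. Let $u$ have density $s^d\phi(su)^2$, and let $y$ be independent and uniform in the ball of radius $s$. Define a channel on $AE$ by
\begin{equation}
 \Phi_{\bS}(\omega):=\EE_{u,y}\,D_z\omega D_z^\dagger,\qquad z=(u-\bT_Fy,\;y).
\end{equation}
It is unital, and it is self-adjoint because $z$ and $-z$ have the same law. We will bound $-\Tr\omega\ln\Omega$ from both sides, where
\[
 \Omega:=\EE_{\bS}\,\Phi_{\bS}\bigl(\Phi_{\bS}(\omega)\bigr).
\]

\medskip\noindent\emph{Step 1: the entropy after the noise.} We claim that
\begin{equation}\label{eq:step1}
 S\bigl(\Phi_{\bS}(\omega)\bigr)\le S(FM)_{\bS}+d\ln s+C .
\end{equation}
Split $AE$ into $BF$ according to $\bS$. The displacement $(-\bT_Fy,y)$ acts trivially on $F$. Hence the entropy of $FM$ increases by the Holevo quantity about $u$ of the ensemble on $FM$. By data processing, this is at most the entropy of $\EE_u D_{(u,0)}|\psi\rangle\langle\psi|D_{(u,0)}^\dagger$, where $\psi$ purifies $\omega$. That entropy equals the entropy of the $d$-mode register $v$ in the pure state
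\[
 \Psi(v)=\phi(v)\,D_{(v/s,0)}|\psi\rangle,\qquad v\in\RR^d .
\]
The position of this register is bounded by $1$. Its momentum has bounded second moment, since
\[
 \|\partial_j\Psi(v)\|\le|\partial_j\phi(v)|+|\phi(v)|\,s^{-1}\Bigl(1+\max_i\|\hat r_{A,i}\psi\|\Bigr)\le C .
\]
So the register has bounded entropy, and $S(FM)$ increases by at most $C$.

Next, put $\boldsymbol{K}=\bS_{BE}\bS_{FE}^{-1}$. The vector $\hat r_B-\boldsymbol{K}\hat r_F$ is a bounded linear function of $\hat r_A$ alone, so its second moment in $\Phi_{\bS}(\omega)$ is at most $Cs^2$. Heterodyne $F$, and displace $B$ by $-\boldsymbol{K}$ times the outcome. This leaves $B$ with energy at most $Cs^2$. Data processing, concavity and (F1) therefore give $S(B|FM)\le d\ln s+C$ in the state $\Phi_{\bS}(\omega)$. This proves \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: operator concavity.} Let $\epsilon>0$. Apply operator concavity of the logarithm first to $\EE_{\bS}$ and then to the outer copy of $\Phi_{\bS}$. Using self-adjointness, we get
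\begin{equation}\label{eq:step2}
 -\Tr\omega\ln(\Omega+\epsilon)
 \le-\EE_{\bS}\Tr\Phi_{\bS}(\omega)\ln\bigl(\Phi_{\bS}(\omega)+\epsilon\bigr)
 \le\EE_{\bS}\,S\bigl(\Phi_{\bS}(\omega)\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: an operator bound on $\Omega$.} The state $\Omega$ is $\omega$ displaced by the random vector $z=(u'-\bT_Fy',y')$, where $u'$ and $y'$ are sums of two independent copies of $u$ and $y$. Let $\bT_0$ be the matrix $\bT_B$ of $\bS_0$, and write
\[
 z=(w,0)+(-\bT_0y',\,y'),\qquad w=u'+\bT_0y'-\bT_Fy' .
\]
The density of $y'$ is at most $Cs^{-d}$. That of $u'$ is at most $Cs^d$ and vanishes for $|u'|>2/s$. By \eqref{eq:ball}, the conditional density of $w$ given $y'$ is thus at most
\[
 Cs^d\Pr\bigl[\,|\bT_Fy'-(\bT_0y'-w)|\le2/s\,\bigr]
 \le\frac{C}{(s^{-1}+|y'|+|\bT_0y'-w|)^{d}}
 \le\frac{C}{(s^{-1}+|w|)^{d}} .
\]
Also $|w|\le Cs$, and the integral of $(s^{-1}+|w|)^{-d}$ over this ball is at most $C\ln(P+3)$. Hence the joint density of $(w,y')$ is at most $Cs^{-d}\ln(P+3)\,f(w)$, for a probability density $f$.

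Now split $AE$ into $BF$ according to $\bS_0$. The displacement $(-\bT_0y',y')$ acts trivially on $B$. It moves $F$ by $(\bS_{0,FE}-\bS_{0,FA}\bT_0)y'$, and this Schur complement has determinant $1/\det\bS_{0,BA}$. Integrating over all $y'\in\RR^d$ with (F2), and then over $w$, we obtain
\begin{equation}
 \Omega\le\gamma\;\tau_{BM}\ox\mathbf{1}_F,\qquad\gamma=Cs^{-d}\ln(P+3),
\end{equation}
where $\tau_{BM}$ is a state, namely a mixture of displacements of $\omega_{BM}$. Operator monotonicity of the logarithm and nonnegativity of the relative entropy yield
\begin{equation}\label{eq:step3}
 \lim_{\epsilon\downarrow0}\bigl(-\Tr\omega\ln(\Omega+\epsilon)\bigr)
 \ge-\ln\gamma-\Tr\omega_{BM}\ln\tau_{BM}
 \ge-\ln\gamma+S(BM)_{\bS_0}.
\end{equation}
Combine \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}. The terms $d\ln s$ cancel.
\end{proof}

\begin{theorem}\label{thm:upper}
For every diffuse $\mu$ and all energy constraints,
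\begin{equation}
 Q_H(\mu;P_A,P_E)\le\ln\ln\bigl(\min\{P_A,P_E\}+3\bigr)+C .
\end{equation}
\end{theorem}

\begin{proof}
Say $P=P_A$; the other case is identical. Let $\omega$ be a finite-energy state on $A^nE^n$ in which $A_i$ has energy $P_i$. With $M_i=B_1\cdots B_{i-1}F_{i+1}\cdots F_n$, we have the telescoping sum
\begin{equation}\label{eq:hybrid}
 J(\omega)=\sum_{i=1}^n\EE\bigl[S(B_iM_i)-S(F_iM_i)\bigr].
\end{equation}
In the $i$th term, condition on all $\bS_j$ with $j\neq i$, apply Theorem~\ref{thm:proj}, and average over $\bS_0$. This bounds the term by $\ln\ln(P_i+3)+C$. Since this function of $P_i$ is increasing and concave, Lemma~\ref{lem:coding}(a) gives the claim.
\end{proof}

\begin{remark}
Suppose that an adversary picks each $\bS_i$ from a fixed nonempty open subset of $Sp(4N,\RR)$ or $U(2N)$. The same bound then holds, because the adversary can sample from a diffuse law on that set.
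\end{remark}

\subsection{Bounded rates for Gaussian strategies}

The next two results show what a scheme with unbounded rate has to avoid.

\begin{proposition}\label{prop:gauss}
If $\mu$ is diffuse, then $J(\omega)\le Cn$ for every Gaussian state $\omega$ on $A^nE^n$.
\end{proposition}

\begin{proof}
By (F1) we may replace $S(B^n)$ and $S(F^n)$ by half the log-determinants of their CMs, and then telescope as in \eqref{eq:hybrid}. Let $\boldsymbol{W}$ be the Schur complement of the $M_i$ block in the CM of $A_iE_iM_i$, and put $h(\bT)=\det\bigl([\bI\ \bT]\boldsymbol{W}[\bI\ \bT]^\top\bigr)$. It suffices to show $\EE\ln h(\bT_B)\le\EE\ln h(\bT_F)+C$ for fixed $\boldsymbol{W}$.

Let $p$ be the product of the $d$ largest eigenvalues of $\boldsymbol{W}$, and let the columns of $\boldsymbol{U}$ be corresponding orthonormal eigenvectors. Then $h(\bT_B)\le Cp$ and $h(\bT_F)\ge p\,\theta^{2d}$, where $\theta$ is the least singular value of $[\bI\ \bT_F]\boldsymbol{U}$. By \eqref{eq:ball}, this matrix maps a given unit vector to one of length $O(\delta)$ with probability $O(\delta^d)$. A $\delta$-net of the unit sphere of $\RR^d$ has $O(\delta^{1-d})$ points. Hence $\Pr[\theta\le\delta]\le C\delta$, and $\EE\ln\theta\ge-C$.
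\end{proof}

\begin{proposition}\label{prop:sym}
Let $\mu$ be diffuse. If $\mu$ is scale-symmetric, then $Q_{GH}\le C$ at all energies. If $N=1$, then $Q_{GH\ox}\le C$ at all energies, with or without this symmetry.
\end{proposition}

\begin{proof}
Drop the energy constraints. The fidelity is linear in $\eta$, so we may take $\eta$ to be pure Gaussian, with CM $\bV$. We may also take its mean to be zero, since Bob can undo the resulting displacement. By Lemma~\ref{lem:coding}(a), it suffices to show $J(\rho\ox\eta)\le Cn$ for all finite-energy $\rho$.

For fixed $\rho$, the entropy of an output $X^n$ depends only on $\bT_X$ and $\bV$. Call it $\sigma(\bT_X,\bV)$. In the scale-symmetric case,
\[
 J(\rho\ox\eta)=\EE\bigl[\sigma(\bT,\bV)-\sigma(\lambda\bT,\bV)\bigr],\qquad\bT=\bT_B .
\]
Choose $\beta\ge1$ with $\beta\lambda^2-1\ge|\lambda^2-1|$. To the quadratures $\hat r_A+\bT\hat r_E$ add independent Gaussian noise with CM $(\beta\lambda^2-1)\bT\bV\bT^\top$ and commutation matrix $(\lambda^2-1)\bT\bSig\bT^\top$. This noise satisfies the uncertainty relation because $\bV\pm\frac i2\bSig\ge0$. The result has the same commutators and characteristic function as $\hat r_A+\lambda\bT\hat r_E$ with a helper of CM $\beta\bV$.

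In canonical quadratures this is a Gaussian channel whose matrix $\bX$ is block diagonal, with bounded blocks and bounded inverse. So (F3) gives
\[
 \sigma(\bT,\bV)\le\sigma(\lambda\bT,\beta\bV)+Cn .
\]
The Gaussian state with CM $\beta\bV$ is a mixture of displacements of $\eta$, and has entropy $O(n)$. Data processing for the Holevo quantity gives $\sigma(\lambda\bT,\beta\bV)\le\sigma(\lambda\bT,\bV)+Cn$, proving the first claim.

For $N=1$ we have $\bT_{F,i}=\lambda_i\bT_{B,i}$ in the $i$th use, with $|\lambda_i|$ bounded above and below. For a product helper $\bV$ is block diagonal, so the same argument applies with $\lambda_i$ in the $i$th block and a common $\beta$.
\end{proof}

\section{Lower bounds on the quantum capacity}
\label{sec:lower}

Fix a number $k$ of uses and put $m=kN$. Let $\Gr$ be the Grassmannian of $m$-planes in $\RR^{2m}$. For $L\in\Gr$, let $\Pi_L$ be the orthogonal projector onto $L$. Let $\pi_L:\RR^{2m}\to\RR^m$ give the coordinates in a measurably chosen orthonormal basis of the Euclidean complement of $L$. Integer parts $\fl{\cdot}$ are taken coordinatewise.

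\subsection{Squeezed helper and coherent inputs}

For a Lagrangian $\Lambda\in\Gr$ and $s\ge1$, let $\eta_s$ be the centered pure Gaussian state on $E^k$ with CM $\frac12\bigl(s^2\Pi_\Lambda+s^{-2}(\bI-\Pi_\Lambda)\bigr)$. Its noise hides Alice's signal from the output $X$ along the random plane
\begin{equation}
 L_X:=\bT_X\Lambda .
\end{equation}

\begin{lemma}\label{lem:semi}
Let $\mu$ satisfy Definition~\ref{def:diffuse}(i). Let $x\in\RR^{2m}$ be a random vector with finitely many values and $|x|\le Cs$. Let $\rho$ be the mixture of the coherent states with mean $x$. For the input $\rho\ox\eta_s$ and $X\in\{B,F\}$, uniformly in the $\bS_i$,
\[
 S(X^k)=m\ln s+H\bigl(\fl{\pi_{L_X}x}\bigr)+O(1).
\]
\end{lemma}

\begin{proof}
Write $L=L_X$ and $v=\fl{\pi_Lx}$. Given $x$, the output is Gaussian, and $\bS_{XA}^{-1}\hat r_X$ has mean $x$ and a CM between $c(s^2\Pi_L+\bI)$ and $C(s^2\Pi_L+\bI)$. By (F1), its entropy is $m\ln s+O(1)$.

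Heterodyning and applying $\pi_L\bS_{XA}^{-1}$ gives $\pi_Lx$ plus noise of bounded variance. Given this estimate, $v$ has bounded entropy. The Holevo quantity is therefore at least $H(v)-C$, which proves the lower bound.

Given only $v$, the CM of $\bS_{XA}^{-1}\hat r_X$ is still at most $C(s^2\Pi_L+\bI)$. By (F1), the conditional state has entropy at most $m\ln s+C$. Mixing over $v$ adds at most $H(v)$.
\end{proof}

\subsection{Sweeping constellations}

We need a constellation whose projection along $L_F$ is smaller than its projection along $L_B$, although Alice knows neither plane. She sends each binary digit along a different plane. It suffices that one of these planes nearly meets $L_F$.

A \emph{sweep} is a finite collection of smooth arcs $[0,1]\to\Gr$. Its \emph{hit set} is the closed set
\[
 Z=\{L\in\Gr:\ L\cap Y\ne\{0\}\text{ for some plane $Y$ on one of the arcs}\}.
\]
Choose smooth bases along the arcs and traverse the arcs one after another, pausing for a positive time at the start of each. This gives a piecewise Lipschitz function $\bA:[0,1]\to\RR^{2m\times m}$. Because of the pauses, every plane of the sweep is the range of some $\bA(t_*)$ with
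\begin{equation}\label{eq:pause}
 t_*\ge c,\qquad\|\bA(t)-\bA(t_*)\|\le C(t_*-t)\quad\text{for all }t\le t_* .
\end{equation}
For independent uniform $\varepsilon_j\in\{0,1\}^m$, define
\begin{equation}\label{eq:const}
 x=\sum_{j=0}^{\ell-1}2^j\bA(j/\ell)\,\varepsilon_j,\qquad
 \Delta_\ell(L):=m\ell\ln2-H\bigl(\fl{\pi_Lx}\bigr)\ge0 .
\end{equation}

\begin{lemma}\label{lem:sweep}
For a fixed sweep, the following hold for all $\ell\geq 1$.
\begin{itemize}
\item[(a)] On every compact set disjoint from $Z$, $\Delta_\ell$ is bounded independently of $\ell$.
\item[(b)] $\Delta_\ell(L)\ge\ln\ell-C$ for all $L\in Z$.
\item[(c)] Suppose $Z\ne\Gr$, and let $L$ be a random plane such that
\begin{equation}\label{eq:trans}
 \Pr\bigl[\dist(w,L)\le\sqrt m\,\bigr]\le C(1+|w|)^{-m}\quad\text{for all }w\in\RR^{2m}.
\end{equation}
Then $\EE[\Delta_\ell(L)1_G]\le\Pr[G]\ln\ell+C$ for every event $G$.
\end{itemize}
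\end{lemma}

The proof is in Appendix~\ref{app:sweep}. Use this $x$ in Lemma~\ref{lem:semi} with $s=2^\ell$. Both energies are $O(4^\ell)$, so for large $P$ we can take $\ln\ell=\ln\ln P-O(1)$. By Lemma~\ref{lem:coding}(b), the rate
\begin{equation}\label{eq:rate}
 \frac1k\,\EE\bigl[\Delta_\ell(L_F)-\Delta_\ell(L_B)\bigr]-C
\end{equation}
is achievable with a Gaussian helper that is a product over blocks of $k$ uses.

\begin{lemma}\label{lem:sep}
For distinct $L,L'\in\Gr$, there is a sweep whose hit set contains a neighbourhood of $L'$ and does not contain $L$.
\end{lemma}

\begin{proof}
Take $v\in L'\setminus L$. A generic $m$-plane $Y$ containing $v$ has $Y\cap L=\{0\}$ and $Y\cap L'=\RR v$. Choose $v'\notin Y+L'$. In a basis of $Y$ containing $v$, replace $v$ by $v+tv'$ for $|t|\le\delta$. If $\delta$ is small, all these planes are complementary to $L$. The determinant of the basis together with a basis of $L'$ is a nonzero multiple of $t$. It has opposite signs at $t=\pm\delta$, and this persists for all planes near $L'$.
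\end{proof}

\subsection{The capacity up to an additive constant}

We say that $\bS$ has \emph{scalar transmissivity} if $\bS_{BA}\bSig\bS_{BA}^\top$ is a multiple of $\bSig$. For $N\ge2$ this is an exceptional property. For instance, it fails for two parallel beam splitters with different transmissivities.

\begin{theorem}\label{thm:exact}
Every nondegenerate $\bS_0$ with non-scalar transmissivity has a neighbourhood such that, for every diffuse $\mu$ supported in it, each of $Q_{GH\ox}$, $Q_{GH}$ and $Q_H$ equals
\[
 \ln\ln\bigl(\min\{P_A,P_E\}+3\bigr)+O(1).
\]
\end{theorem}

\begin{proof}
Take $k=1$, and first consider $\bS=\bS_0$. Suppose that $L_B=L_F$ for every Lagrangian $\Lambda$. By \eqref{eq:dual}, $\bT_B$ then maps Lagrangians to Lagrangians. So the form $\bT_B^\top\bSig\bT_B$ vanishes on every pair of vectors on which $\bSig$ does, and hence equals $\alpha\bSig$ for a scalar $\alpha$. It follows that $\bT_B\bSig\bT_B^\top=\alpha\bSig$. The commutation relations of $B$ now read $\bSig=(1+\alpha)\bS_{BA}\bSig\bS_{BA}^\top$, contrary to the hypothesis.

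We can thus fix $\Lambda$ with $L_B\ne L_F$ at $\bS_0$. By Lemma~\ref{lem:sep}, there is a sweep such that, for all $\bS$ near $\bS_0$, we have $L_F\in Z$ while $L_B$ stays in a compact set disjoint from $Z$. By Lemma~\ref{lem:sweep}(a) and (b), the rate \eqref{eq:rate} is at least $\ln\ln P-C$ for large $P$. For bounded $P$ the lower bound is trivial. Theorem~\ref{thm:upper} gives the upper bound.
\end{proof}

\begin{remark}
If the same $\bS_0$ does not fluctuate, let $x$ be uniform on $\{v,2v,\dots,\fl{s}v\}$ with $v\in L_F\setminus L_B$. Lemma~\ref{lem:semi} then gives the rate $\frac12\ln P-O(1)$. Arbitrarily small diffuse fluctuations therefore reduce the capacity from logarithmic to double-logarithmic growth.
\end{remark}

\subsection{Classification for Gaussian helpers}

For a general law, $L_B$ and $L_F$ need not lie in separate regions. For $N=k=1$ they even coincide. It turns out to be enough that their laws differ for some $k$. The following lemma is proved in Appendix~\ref{app:lag}.

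\begin{lemma}\label{lem:lag}
If $\mu$ is diffuse and not scale-symmetric, there are $k$ and a Lagrangian $\Lambda\subset\RR^{2kN}$ such that $L_B$ and $L_F$ have different laws and $L_B$ satisfies \eqref{eq:trans}.
\end{lemma}

\begin{theorem}\label{thm:class}
Let $\mu$ be diffuse. If $\mu$ is scale-symmetric, then $Q_{GH}$ is bounded independently of the energies. Otherwise there is $c>0$ such that
\[
 c\ln\ln(P+3)-C\le Q_{GH}\le Q_H\le\ln\ln(P+3)+C,\qquad P=\min\{P_A,P_E\}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sym} and Theorem~\ref{thm:upper}, only the lower bound remains. Take $k$ and $\Lambda$ from Lemma~\ref{lem:lag}, and let $\nu_B\ne\nu_F$ be the laws of $L_B$ and $L_F$.

By Lemma~\ref{lem:sep}, the open sets $(\Gr\setminus Z)\times\operatorname{int}Z$ cover all pairs of distinct planes, and so countably many of them do. Thus countably many hit sets separate the points of $\Gr$, and hence generate its Borel $\sigma$-algebra \cite[Cor.~15.2]{Kechris}. Hit sets are closed under finite unions, so their complements form a generating $\pi$-system. Therefore $\nu_B(Z)\ne\nu_F(Z)$ for some sweep.

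For $m$-planes, $L\cap Y\ne\{0\}$ holds exactly when $L^\perp\cap Y^\perp\ne\{0\}$. By \eqref{eq:dual}, replacing every plane of the sweep by its symplectic complement exchanges the two probabilities. We may thus assume $\nu_F(Z)>\nu_B(Z)$, and in particular $Z\ne\Gr$.

Choose an open set $G\supset Z$ with $\nu_B(G)<\nu_F(Z)$. Lemma~\ref{lem:sweep}(b) gives $\EE\Delta_\ell(L_F)\ge\nu_F(Z)\ln\ell-C$. Part (c) on $G$ and part (a) on its complement give $\EE\Delta_\ell(L_B)\le\nu_B(G)\ln\ell+C$. Now \eqref{eq:rate} proves the claim, with $c=(\nu_F(Z)-\nu_B(G))/k$.
\end{proof}

\begin{corollary}\label{cor:two}
Let each use consist of a phase shift $\varphi$ on $E$ followed by the beam splitter or amplifier $U^{(q)}$. Let $q$ and $\varphi$ be independent with bounded densities, and let $q$ lie in a compact subset of $(0,1)$ or in a compact subset of $(1,\infty)$. Put $\xi=\ln|q/(1-q)|$. Then $Q_{GH\ox}$ is bounded. If the law of $\xi$ is symmetric about some point, $Q_{GH}$ is bounded too. Otherwise both $Q_{GH}$ and $Q_H$ are $\Theta(\ln\ln P)$ as $P\to\infty$.
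\end{corollary}

\begin{proof}
Up to fixed signs, $\bT_B=e^{-\xi/2}\boldsymbol{O}_\varphi$ and $\bT_F=e^{\xi/2}\boldsymbol{O}_\varphi$. Here $\boldsymbol{O}_\varphi$ is the rotation by $\varphi$, followed by a reflection in the case of the amplifier. Polar coordinates show that $\mu$ is diffuse. It is scale-symmetric exactly when $\xi$ and $-\xi$ have the same law up to translation. Apply Proposition~\ref{prop:sym} and Theorem~\ref{thm:class}.
\end{proof}

For example, let $q$ be uniform on $[a,b]\subset(0,\frac12)$. The density of $\xi$ is proportional to $q(1-q)$, so it is strictly increasing and not symmetric. Every realization is Gaussian universally anti-degradable \cite{OMW}, whence $Q_{GH\ox}=0$. Yet $Q_{GH}$ is unbounded, and no non-Gaussian helper improves its order of growth.

\section{Conclusion}
\label{sec:concl}

Under independent diffuse fluctuations, passive environment assistance yields at most $\ln\ln P+O(1)$ nats of quantum information per use, and Theorem~\ref{thm:exact} shows that the coefficient $1$ cannot be lowered. Our codes use a Gaussian helper and a non-Gaussian input for Alice. By Proposition~\ref{prop:gauss}, the coherent information stays bounded if both are Gaussian. The constants depend on $\mu$, so the results concern the limit of high energy at fixed precision.

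Three questions remain open. For scale-symmetric laws, we do not know whether a non-Gaussian helper can make the capacity unbounded. In Corollary~\ref{cor:two}, we have found the order of growth but not its coefficient. Finally, our converse uses the independence of the fluctuations, and does not cover a unitary that is unknown but constant over the whole block.

\appendix

\section{Proof of Lemma~\ref{lem:sweep}}
\label{app:sweep}

Write $\boldsymbol{a}_j=\pi_L\bA(j/\ell)$ and $v=\fl{\pi_Lx}$.

\medskip\noindent(a) On a compact set disjoint from $Z$, the inverses $\boldsymbol{a}_j^{-1}$ are uniformly bounded. By the chain rule,
\[
 \Delta_\ell(L)=\sum_jH(\varepsilon_j\mid v,\varepsilon_{j+1},\dots,\varepsilon_{\ell-1}).
\]
From the conditioning variables one can compute
\[
 2^{-j}\boldsymbol{a}_j^{-1}\Bigl(v-\sum_{i>j}2^i\boldsymbol{a}_i\varepsilon_i\Bigr)=\varepsilon_j+f_j+e_j,
 \qquad f_j=\sum_{i<j}2^{i-j}\varepsilon_i\in[0,1)^m,
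\]
where the error satisfies
\[
 |e_j|\le\delta_j:=C\Bigl(2^{-j}+\sum_{i<j}2^{i-j}\|\boldsymbol{a}_i-\boldsymbol{a}_j\|\Bigr).
\]
Unless a coordinate of the computed vector is within $\delta_j$ of $1$, comparing the coordinates with $1$ determines $\varepsilon_j$. The exceptional event is itself determined by the conditioning variables. It has probability $O(\delta_j)$, because each coordinate of $\varepsilon_j+f_j$ is uniform on $2^{-j}\mathbb{Z}\cap[0,2)$. The $j$th conditional entropy is therefore $O(\delta_j)$. Finally,
\[
 \sum_j\delta_j\le C\Bigl(2+\operatorname{Var}(\bA)\sum_{h\ge1}h2^{-h}\Bigr)=O(1),
\]
where $\operatorname{Var}(\bA)$ is the total variation of $\bA$.

\medskip\noindent(b) We may assume that $\ell$ is large. Choose $t_*$ as in \eqref{eq:pause} such that $\pi_L\bA(t_*)$ is singular, and a unit vector $e$ with $e^\top\pi_L\bA(t_*)=0$. Put $j_*=\fl{\ell t_*}$. The digits $j<j_*$ contribute to $\pi_Lx$ a vector of length $O(2^{j_*})$, whose component along $e$ is at most
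\[
 C\sum_{j<j_*}2^j\,\frac{j_*+1-j}{\ell}=O(2^{j_*}/\ell).
\]
Since $t_*\ge c$, we have $2^{j_*}\ge\ell$. So, given the other digits, $v$ takes $O(2^{mj_*}/\ell)$ values. The other digits take $2^{m(\ell-j_*)}$ values, and hence $H(v)\le m\ell\ln2-\ln\ell+C$.

\medskip\noindent(c) This is the classical averaging argument of \cite{Kau,DJ}. Let $p=\Pr[G]>0$, and let $x'$ be an independent copy of $x$. The equality $\fl{\pi_Lx'}=\fl{\pi_Lx}$ implies $\dist(x-x',L)\le\sqrt m$. By Jensen's inequality and \eqref{eq:trans},
\[
 \EE\bigl[H(\fl{\pi_Lx})\mid G\bigr]\ge-\EE_x\ln\Bigl(\frac Cp\,\EE_{x'}(1+|x-x'|)^{-m}\Bigr).
\]
Fix $L_0\notin Z$, and put $v_0=\fl{\pi_{L_0}x}$ and $v_0'=\fl{\pi_{L_0}x'}$. Then $1+|v_0-v_0'|\le C(1+|x-x'|)$. The function $f(v_0)=\EE_{v_0'}(1+|v_0-v_0'|)^{-m}$ has sum at most $C\ell$ over the possible values of $v_0$, since these are integer vectors of length $O(2^\ell)$. Gibbs' inequality and part (a) give
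\[
 -\EE\ln f(v_0)\ge H(v_0)-\ln(C\ell)\ge m\ell\ln2-\ln\ell-C .
\]
Thus $\EE[\Delta_\ell(L)\mid G]\le\ln\ell+\ln(1/p)+C$. Multiply by $p$ and use $p\ln(1/p)\le1$.\qed

\section{Proof of Lemma~\ref{lem:lag}}
\label{app:lag}

\subsection{A Lagrangian that distinguishes the two laws}

For odd $k\ge17$, consider the cycle on $\{1,\dots,k\}$ with the two chords $\{1,6\}$ and $\{11,16\}$. This graph has no cycle of length three or four. Choose $N\times N$ matrices $\boldsymbol{G}_1,\boldsymbol{G}_2$ such that only scalars commute with both, for example $\operatorname{diag}(1,\dots,N)$ and a cyclic shift. Let $\bGam$ be the symmetric block matrix with blocks $\bI$ on the edges of the cycle, with $\bGam_{1,6}=\boldsymbol{G}_1$ and $\bGam_{11,16}=\boldsymbol{G}_2$, and with zero blocks off the edges. Listing positions before momenta, $\Lambda=\{(y,\bGam y):y\in\RR^{kN}\}$ is Lagrangian.

We claim that a linear map which acts separately on each use and preserves $\Lambda$ is a scalar. Such a map has the form $\left(\begin{smallmatrix}\alpha&\beta\\\gamma&\delta\end{smallmatrix}\right)$ with block-diagonal entries, and it preserves $\Lambda$ exactly when
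\[
 \gamma+\delta\bGam=\bGam\alpha+\bGam\beta\bGam .
\]
The vertices $i-1$ and $i+1$ are not adjacent, and $i$ is their only common neighbour. So the block $(i-1,i+1)$ of this equation reads $\beta_i=0$. The diagonal blocks then give $\gamma_i=0$. The edges of the cycle give $\delta_i=\alpha_{i\pm1}$, and since $k$ is odd, all $\alpha_i$ and $\delta_i$ are equal. By the two chords, their common value commutes with $\boldsymbol{G}_1$ and $\boldsymbol{G}_2$. This proves the claim.

Hence $L_X$ determines $(\bT_{X,1},\dots,\bT_{X,k})$ up to a common scalar. Let $\theta_X$ be the first nonzero entry of $\bT_{X,1}$. Then $(\bT_{X,i}/\theta_X)_{i\le k}$ is a Borel function of $L_X$ \cite[Cor.~15.2]{Kechris}, and the function is the same for $B$ and $F$.

Suppose that $L_B$ and $L_F$ had equal laws for all these $k$. Then so would the infinite sequences $(\bT_{B,i}/\theta_B)_i$ and $(\bT_{F,i}/\theta_F)_i$. Almost surely, their empirical measures converge to a rescaling of the law of $\bT_B$ and of $\bT_F$, respectively. Some rescalings of these two laws would therefore coincide, making $\mu$ scale-symmetric. So the laws of $L_B$ and $L_F$ differ for some $k$.

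\subsection{Transversality}

Append one more use, with any Lagrangian, so that $k$ is even. The two laws still differ. They depend weakly continuously on $\Lambda$, so they differ for all Lagrangians in an open set.

For a set $I$ of $k/2$ uses, consider the condition that $\Lambda$ contain no nonzero vector supported on $I$. It is the nonvanishing of a real-analytic function on the connected manifold of Lagrangians. It holds for the Lagrangian of EPR pairs between $I$ and its complement, and hence on an open dense set. We can thus choose $\Lambda$ so that the laws differ and the condition holds for every $I$. Each $y\in\Lambda$ is then a linear function of its components outside $I$.

To prove \eqref{eq:trans}, write $w=(w_1,\dots,w_k)$ and let $I$ index the $k/2$ longest components. If $\dist(w,L_B)\le\sqrt m$, then $\bT_B^{-1}w=y+O(1)$ for some $y\in\Lambda$. This has two consequences. First,
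\[
 |w|\le C\Bigl(1+\max_{i\notin I}|w_i|\Bigr)\le C\Bigl(1+\min_{i\in I}|w_i|\Bigr).
\]
Second, once the $\bT_{B,i}$ with $i\notin I$ are fixed, each $\bT_{B,i}^{-1}w_i$ with $i\in I$ must lie in a prescribed ball of bounded radius. By independence and \eqref{eq:ball}, the probability is at most
\[
 C\prod_{i\in I}(1+|w_i|)^{-d}\le C(1+|w|)^{-dk/2}=C(1+|w|)^{-m}.
\]
This completes the proof.\qed

\end{document}
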